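\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Convergence and Worst-Case Rate of SQUAREM\\ for Nonsmoothly Penalized Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Squared extrapolation (SQUAREM) is a standard way to speed up EM and
majorization-minimization (MM) algorithms. \citet{ssw} found it highly
effective for iterated soft thresholding, where the MM map is not smooth, and
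posed its convergence and rate in that setting as an open problem.

We prove that SQUAREM converges locally and linearly for these problems with no
safeguard and no strict complementarity, even at solutions where the MM map is
not differentiable. The theory covers the lasso and other convex penalties and,
with the usual stabilization step, SCAD and MCP. It rests on a new inequality:
for a composition of two positively homogeneous proximal maps, the default
SQUAREM step never moves away from the solution, however long the step is. At a
nondegenerate solution we find the exact worst-case rate. If the MM algorithm
has convergence factor $\rho$, then a cycle of three map evaluations has factor
at most $\rho^3/(4-3\rho)^2$, a guaranteed speed-up that tends to three as
$\rho\to1$. This bound is attained, and no step length depending continuously
on the direction of the current error does better. Explicit examples show that
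convergence need not be global, that the threefold gain can fail at degenerate
solutions, and that for general EM maps even local convergence can fail.
\end{abstract}

\section{Introduction}

Estimators based on the lasso \citep{tibs}, SCAD \citep{fanli} and MCP
\citep{mcp} minimize the sum of a smooth data fidelity function and a penalty
that is singular at the origin. \citet{ssw} developed a unified MM algorithm
for such problems, called MIST, whose simplest form takes one
soft-thresholding step per iteration. Like the EM algorithm, it is stable but
can be slow. They therefore combined it with the SQUAREM method of
\citet{vr08}, named the combination SQUAREM$^2$, and reported reductions in
computing time of up to 96\%. They also noted that their maps violate the
regularity conditions of the available theory, and left open whether
SQUAREM$^2$ converges and at what rate \citep[Section 4.3]{ssw}.

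The available theory is limited even for smooth maps. \citet{rv05} prove local
convergence under restrictive conditions on the map. \citet{vr08} obtain global
convergence by backtracking on the objective function, which does not show that
extrapolation helps. Nonsmoothness adds a further difficulty. SQUAREM multiplies
a second difference of iterates by the square of a step length that may be
large. When a coefficient is thresholded to zero between two iterates, this
second difference measures the kink and not the curvature. At a degenerate
solution, such as a knot of the lasso path, this can recur indefinitely, so the
problem cannot be reduced to a smooth one.

In this paper we answer the question of \citet{ssw}. The main step is to show
that, after a proximal gradient map is replaced by its directional derivative at
the solution, the default SQUAREM step decreases the Euclidean distance to the
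solution. Local linear convergence follows at degenerate and nondegenerate
solutions alike. We then determine the exact worst-case rate at nondegenerate
solutions and prove that the default step length is optimal among continuous
rules based on the current error direction. For slowly convergent problems we
also obtain a smaller guaranteed gain at degenerate solutions. To our knowledge,
the rate results are new even when there is no penalty.

Section 2 develops the theory for general fixed point maps. Section 3 applies it
to convex and concave penalties and gives a globally convergent version with the
same rate. Section 4 contains three counterexamples, and Section 5 discusses
what remains open. The theorems are proved in the Appendix.

\section{SQUAREM for nonsmooth fixed point maps}

Let $M:\Real^p\to\Real^p$ have a fixed point $\beta^*$, let $\|\cdot\|$ be the
Euclidean norm, and fix an integer $m\ge0$. Products and powers of maps denote
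compositions. One cycle of SQUAREM proceeds as follows:
\begin{enumerate}
\item Compute $r=M(\beta^{(n)})-\beta^{(n)}$ and
$v=M^2(\beta^{(n)})-2M(\beta^{(n)})+\beta^{(n)}$.
\item Set $\hat\alpha=\|r\|/\|v\|$, with $\hat\alpha=1$ if $v=0$, and choose a
step length $\alpha$.
\item Set $\beta^{(n+1)}=M^m(\beta^{(n)}+2\alpha r+\alpha^2v)$.
\end{enumerate}
A cycle costs $m+2$ evaluations of $M$, and $\alpha=1$ reproduces $m+2$ ordinary
steps. The update displayed by \citet{ssw} has $m=0$ and $\alpha=\hat\alpha$;
their $\gamma_n$ is $-\alpha$. The usual implementation adds one stabilization
step, so that $m=1$ \citep{duvar}.

We call $\alpha=\hat\alpha$ and its truncation $\alpha=\max(1,\hat\alpha)$ the
\emph{standard} step lengths. Any $\alpha$ in the closed interval with endpoints
$1$ and $\hat\alpha$ is \emph{admissible}; this allows for caps and
backtracking. If $\Phi$ denotes one cycle with a given step-length rule, its
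worst-case convergence factor is
\begin{equation}\label{factor}
\cR=\lim_{n\to\infty}\left\{\limsup_{\beta\to\beta^*}
\frac{\|\Phi^n(\beta)-\beta^*\|}{\|\beta-\beta^*\|}\right\}^{1/n}.
\end{equation}
Unless stated otherwise, $\cR$ refers to a standard step length. In all settings
below the limit exists, and for each $q\in(\cR,1)$ there is a constant $C$ such
that $\|\beta^{(n)}-\beta^*\|\le Cq^n\|\beta^{(0)}-\beta^*\|$ for all
$\beta^{(0)}$ near $\beta^*$ (Lemma \ref{lem:transfer}).

The proximal map of a closed proper convex function $\phi$ is
$\prox_\phi(z)=\arg\min_u\{\phi(u)+\|u-z\|^2/2\}$. A map $P$ is
\emph{homogeneous} if $P(sz)=sP(z)$ for all $s\ge0$. Homogeneous proximal maps
include the projections onto closed convex cones and the symmetric matrices with
eigenvalues in $[0,1]$. Our convergence theory is built on the following result,
proved in Appendix \ref{app:key}.

\begin{thm}\label{thm:key}
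Let $P$ and $Q$ be homogeneous proximal maps, let $0<\rho\le1$, and let
$T=\rho PQ$. For $x\in\Real^p$ put
\[
r=Tx-x,\qquad v=T^2x-2Tx+x,\qquad y=x+2\alpha r+\alpha^2v,
\]
where $\alpha>0$ satisfies either $\alpha\le1$ or $\alpha\|v\|\le\|r\|$. Then:
\begin{itemize}
\item[(i)] $\|y\|^2\le\|x\|^2-\frac18\alpha^2\|r\|^2$;
\item[(ii)] $\|y\|\le(1-2u+5u^2)\|x\|$, where $u=\min\{\alpha(1-\rho),1/25\}$;
\item[(iii)] $\|v\|\le\frac43\|r\|$, and $v=0$ only if $r=0$.
\end{itemize}
\end{thm}

The constants do not depend on the dimension or on the kinks of $P$ and $Q$.
Part (ii) says that, to first order in $1-\rho$, an extrapolation of length
$\alpha$ is worth $2\alpha$ ordinary steps.

To apply the theorem to $M$, we impose two conditions on its directional
derivative.
\begin{itemize}
\item[(T1)] $M(\beta^*+x)=\beta^*+Tx+o(\|x\|)$, where $T$ is continuous and
homogeneous, but not necessarily linear.
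\item[(T2)] For some homogeneous proximal maps $P,Q$ and some $\rho\in(0,1]$,
one of the following holds:
\begin{itemize}
\item[(a)] $T=\rho PQ$ on $K=\Real^p$, and $T$ has no nonzero fixed point;
\item[(b)] $m\ge1$ and $\rho<1$; $T=\rho PQ$ on a closed cone $K$ that contains
$M(\beta)-\beta^*$ for all $\beta$ near $\beta^*$; and $T$ is $\rho$-Lipschitz
on the linear span of $K$.
\end{itemize}
\end{itemize}
Case (a) will serve for convex penalties and case (b) for concave ones.

\begin{thm}\label{thm:local}
Assume (T1) and (T2).
\begin{itemize}
\item[(i)] There are $q<1$ and $C<\infty$ such that, for all $\beta^{(0)}$ near
$\beta^*$ and all admissible step lengths,
$\|\beta^{(1)}-\beta^*\|\le C\|\beta^{(0)}-\beta^*\|$ and
\[
\|\beta^{(n+1)}-\beta^*\|\le q\|\beta^{(n)}-\beta^*\|,\qquad n\ge1.
\]
\item[(ii)] There is $\rho_0<1$, depending only on $m$, such that the step length
$\max(1,\hat\alpha)$ gives $\cR\le\rho^{\,m+2.09}$ whenever $\rho_0\le\rho<1$.
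\end{itemize}
\end{thm}

The corresponding bound for $m+2$ ordinary steps is $\rho^{m+2}$, so (ii)
improves the exponent by a fixed amount. The constant $2.09$ is not sharp. When
$T$ is a symmetric matrix, the rate can be found exactly. For
$0\le\sigma\le\tau<1$ and $\tau>0$, with $0^0=1$, define
\begin{equation}\label{Rm}
R_m(\tau,\sigma)=\frac{(\tau\sigma)^m(\tau-\sigma)^2}
{\{\tau^{m/2}(1-\tau)+\sigma^{m/2}(1-\sigma)\}^2}.
\end{equation}

\begin{thm}\label{thm:rate}
Assume (T1), with $T$ a symmetric matrix whose spectrum $\Lambda$ lies in
$[0,1)$, and let $\rho=\max\Lambda>0$. Then:
\begin{itemize}
\item[(i)] $\cR=\max_{\sigma\in\Lambda}R_m(\rho,\sigma)$.
\item[(ii)] For $m=0$, $\cR\le\{\rho/(2-\rho)\}^2$, with equality exactly when
$0\in\Lambda$. For $m=1$,
\begin{equation}\label{cheb}
\cR\le\frac{\rho^3}{(4-3\rho)^2},
\end{equation}
with equality exactly when $\rho/4\in\Lambda$.
\item[(iii)] No step length that is a continuous function of
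$(\beta-\beta^*)/\|\beta-\beta^*\|$ has a smaller factor \eqref{factor}, even if
it is chosen with knowledge of $T$ and $\beta^*$.
\end{itemize}
\end{thm}

The bound \eqref{cheb} equals $C_3(\rho^{-1/2})^{-2}$, where $C_3(z)=4z^3-3z$ is
the Chebyshev polynomial. It is below $\rho^3$ for every $\rho\in(0,1)$, and it
equals $\rho^{9+o(1)}$ as $\rho\to1$. For a slow algorithm, three evaluations
thus do the work of about nine, or more. Without stabilization, two do the work
of about four.

\begin{remark}
SQUAREM descends from the Cauchy--Barzilai--Borwein method, for which
\citet{rs02} proved contraction on quadratics in the norm defined by the inverse
Hessian. Projections need not decrease that norm, so a different inequality is
needed here. Our proof of Theorem \ref{thm:key} is a nonlinear counterpart of
the fact that products of orthogonal projections have numerical range in a
sector \citep{delyon}. The importance of orbits carried by two eigenvalues goes
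back to \citet{akaike}. Such orbits are also extremal in the sharp analysis of
the Barzilai--Borwein method by \citet{yy26}, the closest precedent for Theorem
\ref{thm:rate}.
\end{remark}

\begin{remark}
Anderson acceleration is a common alternative to SQUAREM. Local results for it on
nonsmooth maps use nondegeneracy to recover smoothness \citep{mai,lbww}, or use
special structure and smoothing \citep{bianchen}. The factors obtained in those
papers do not improve on the contraction factor of the original iteration.
\end{remark}

\section{Accelerated iterated soft thresholding}

\subsection{Convex penalties}\label{sec:convex}

Let $\xi=g+\phi$, where $g$ and $\phi$ are real-valued and convex and $\nabla g$
is $1/t$-Lipschitz. Majorizing $g$ by a quadratic with Hessian $I/t$ gives the
MM map
\begin{equation}\label{ista}
M(\beta)=\prox_{t\phi}\{\beta-t\nabla g(\beta)\}.
\end{equation}
For the lasso, the elastic net and their adaptive versions, this is the
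simplified MIST update of \citet[Section 3.2]{ssw}.

\begin{thm}\label{thm:convex}
Let $\beta^*$ minimize $\xi$, let $M$ be given by \eqref{ista}, and let $m\ge0$.
\begin{itemize}
\item[(i)] Suppose that $\nabla g$ and $\prox_{t\phi}$ are directionally
differentiable and that, for some $\delta>0$,
$\xi(\beta)\ge\xi(\beta^*)+\delta\|\beta-\beta^*\|^2$ near $\beta^*$. Then (T1)
and (T2a) hold, so SQUAREM converges locally and linearly. If $g$ is strongly
convex near $\beta^*$ with modulus $\ell<1/t$, one may take $\rho=1-t\ell$.
\item[(ii)] Suppose instead that $g$ is quadratic and $\phi$ is piecewise
linear-quadratic. Then SQUAREM with admissible step lengths converges to a
minimizer of $\xi$ from every starting value near $\beta^*$.
\end{itemize}
\end{thm}

Lipschitz semialgebraic maps are directionally differentiable, so (i) also
applies to the group lasso, fused lasso and nuclear norm penalties. Part (ii)
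covers every least squares lasso problem, with no condition on the design, on
the penalty parameter, or on uniqueness of the solution.

\subsection{Concave penalties}\label{sec:concave}

Now let $\xi(\beta)=g(\beta)+\sum_jp_j(|\beta_j|)+\mu\|\beta\|^2$ with
$\mu\ge0$, and assume the following.
\begin{itemize}
\item[(A1)] $g$ is convex and twice continuously differentiable, with
$t\nabla^2g\prec I$. Each $p_j$ is either identically zero, or concave,
nondecreasing and continuously differentiable on $[0,\infty)$ with $p_j'(0)>0$.
Each $p_j'$ has finite one-sided derivatives.
\end{itemize}
The conditions on $p_j$ hold for SCAD, MCP and all the other examples in
\citet[Section 2]{ssw}. Put $c=(1+2t\mu)^{-1}$ and
$s(z,\tau)=\sign(z)(|z|-\tau)_+$. The simplified MIST map has components
\begin{equation}\label{mist}
M_j(\beta)=c\,s\big(\beta_j-t\nabla_jg(\beta),\;t\,p_j'(|\beta_j|)\big).
\end{equation}

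At a fixed point $\beta^*$, let $\cA$ index the coefficients that are nonzero or
unpenalized. Let $\cD$ contain those $j\notin\cA$ with
$|\nabla_jg(\beta^*)|=p_j'(0)$, and let $\cI$ contain the remaining indices. We
suppose that $\cE=\cA\cup\cD$ is nonempty, since otherwise $M$ is locally
constant. Write $H=\nabla^2g(\beta^*)$ and $N=\diag(\nu_j:j\in\cE)$, where
$\nu_j\ge0$ is the larger of the one-sided derivatives of $-p_j'$ at
$|\beta_j^*|$ (the right derivative if $\beta_j^*=0$). We use the strong second
order condition
\begin{itemize}
\item[(A2)] $H_{\cE\cE}+2\mu I-N$ is positive definite.
\end{itemize}
Under (A1) and (A2), the symmetric matrix $J=c(I-tH_{\cE\cE}+tN)$ has spectrum
$\Lambda\subset(0,1)$. Call $\beta^*$ \emph{nondegenerate} if $\cD$ is empty
(strict complementarity) and each $p_j'$, $j\in\cA$, is differentiable at
$|\beta_j^*|$.

\begin{thm}\label{thm:concave}
Assume (A1) and (A2), let $M$ be given by \eqref{mist}, and put
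$\rho=\max\Lambda$.
\begin{itemize}
\item[(i)] If $m\ge1$, then (T1) and (T2b) hold with this $\rho$. Hence Theorem
\ref{thm:local} applies whether or not $\beta^*$ is degenerate.
\item[(ii)] If $\beta^*$ is nondegenerate, MIST has convergence factor $\rho$,
and SQUAREM with $m\ge1$ has $\cR=\max_{\sigma\in\Lambda}R_m(\rho,\sigma)$. In
particular, \eqref{cheb} holds for $m=1$.
\item[(iii)] If $\beta^*$ is nondegenerate and $m=0$, then
$\cR\le\{\rho_1/(2-\rho_1)\}^2$, where $\rho_1=\max(\rho,0.9)$. Equality holds
whenever $\rho\ge0.9$ and $\cI$ is nonempty.
\end{itemize}
\end{thm}

Part (iii) needs a separate argument. Without stabilization, extrapolation can
keep the coefficients in $\cI$ away from zero, and the relevant Jacobian is not
symmetric.

\subsection{Global convergence}

Example 1 below shows that some safeguard is needed far from a solution. A
summable tolerance, a device familiar from nonmonotone line searches
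\citep{lifuk}, provides one without affecting the rate. Compute the candidate
$\beta^+$ with a standard step length, and accept it if
\begin{equation}\label{guard}
\xi(\beta^+)\le\xi\{M(\beta^{(n)})\}+(n+1)^{-2}.
\end{equation}
Otherwise use $\alpha=1$.

\begin{thm}\label{thm:global}
In the setting of Section \ref{sec:convex}, or of Section \ref{sec:concave} under
(A1), let $\xi$ be coercive. From any starting value, the safeguarded iterates
are bounded and their limit points are fixed points of $M$. If (T1) and (T2) hold
at one limit point $\beta^*$, then the whole sequence converges to $\beta^*$,
only finitely many candidates are rejected, and
$\limsup_n\|\beta^{(n)}-\beta^*\|^{1/n}\le\cR<1$.
\end{thm}

\section{Examples}

The two standard step lengths coincide along each of the orbits below.

\subsection{Example 1: Cycling for the lasso}

Let $\xi(\beta)=\beta^2/2+|\beta|$ on $\Real$ and $t=1-\rho$, so that
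$M(\beta)=s(\rho\beta,1-\rho)$. If $\beta>\rho^{-2}-1$, then
$M^k(\beta)=\rho^k(\beta+1)-1$ for $k=1,2$. Hence $\hat\alpha=1/(1-\rho)$ and the
extrapolated point is $-1$. Suppose $\rho^{m+2}>1/2$. The next iterate is then
$-(2\rho^m-1)$, whose absolute value again exceeds $\rho^{-2}-1$. By symmetry,
SQUAREM alternates forever between $\pm(2\rho^m-1)$ from every start with
$|\beta^{(0)}|>\rho^{-2}-1$.

\subsection{Example 2: A knot of the lasso path}

The bound \eqref{cheb} can fail at a degenerate solution. Take $m=1$, fix
$\alpha_0>1+\sqrt2$, and set $\zeta=(\alpha_0^2-1)^{-1/2}$. For small
$\epsilon>0$, and $k\in(0,1)$ to be chosen, let
\[
J=\begin{pmatrix}1-\epsilon&-\zeta\epsilon\\-\zeta\epsilon&k\end{pmatrix}.
\]
Consider a least squares lasso problem with penalty parameter $\lambda$, $t=1$,
$H=I-J$, $\beta^*=(1,0)$ and $\nabla g(\beta^*)=(-\lambda,-\lambda)$. Then $Tx$
is obtained from $Jx$ by taking the positive part of the second coordinate.

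For $x=(1,\zeta\epsilon)$ and $b=1-\epsilon-\zeta^2\epsilon^2$, we have
$Tx=(b,0)$ and $T^2x=((1-\epsilon)b,0)$. Thus
$r=(-\epsilon+O(\epsilon^2),-\zeta\epsilon)$ and
$v=(O(\epsilon^2),\zeta\epsilon)$, so $\hat\alpha\to\alpha_0$ as $\epsilon\to0$.
The extrapolated point is $y=(y_1,(\hat\alpha-1)^2\zeta\epsilon)$ with
$y_1=1-2\alpha_0\epsilon+o(\epsilon)$, and
\[
Jy=\big(\omega,\;\zeta\epsilon\{k(\hat\alpha-1)^2-y_1\}\big),\qquad
\omega=1-(2\alpha_0+1)\epsilon+o(\epsilon).
\]
None of $\hat\alpha$, $y_1$ and $\omega$ depends on $k$, so we may choose
$k=(y_1+\omega)/(\hat\alpha-1)^2$. This tends to $2/(\alpha_0-1)^2<1$. Hence
$0\prec J\prec I$ for small $\epsilon$, and $Ty=\omega x$.

The largest eigenvalue of $J$ is $\rho=1-\epsilon+O(\epsilon^2)$. It is the
worst-case factor of MIST, because its eigenvector can be taken with nonnegative
second coordinate. Therefore $\cR\ge\omega=\rho^{2\alpha_0+1+o(1)}$. At
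degenerate solutions, no exponent larger than $3+2\sqrt2\approx5.83$ can be
guaranteed as $\rho\to1$.

\subsection{Example 3: Local divergence for an EM algorithm}

Symmetry cannot be dropped from Theorem \ref{thm:rate}. Take $m=1$,
$T=\diag(2/3,1/6)$ and $A=I-T$; the inner product on $\Real^2$ will be chosen
shortly. A cycle multiplies both the error and $r$ by $T(I-\alpha A)^2$. For
$\alpha_1=318$ and $\alpha_2=19/10$, these matrices are
\[
\diag(7350,\,11616)\qquad\text{and}\qquad\diag(121/1350,\,49/864),
\]
and their product is $(77/3)^2I$.

Let $r_1=(1,1)$ and $r_2=(7350,11616)$. The standard step length at $r_i$ equals
$\alpha_i$ exactly when $(I-\alpha_iA)r_i$ and $(I+\alpha_iA)r_i$ are orthogonal.
For $i=1$ these two vectors have slopes $88/35\approx2.514$ and
$266/107\approx2.486$. For $i=2$ the slopes are $-88/35$ and
$(1936/1225)(155/98)\approx2.500$. The two pairs of lines separate each other.
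With the first pair as coordinate axes, the second pair therefore has slopes of
opposite signs, and rescaling one axis makes both pairs orthogonal. In the
resulting inner product, SQUAREM alternates between $\alpha_1$ and $\alpha_2$.
It diverges geometrically from starting values arbitrarily close to $0$.

In orthonormal coordinates $T=V\diag(2/3,1/6)V^{-1}$ for some $V$. Put
$W=(VV^\top)^{-1}$ and $H=W-WT$, so that $H$ is symmetric and $0\prec H\prec W$.
Let $Z\sim N(\beta,W^{-1})$ be missing, let $Y\mid Z\sim N(Z,H^{-1}-W^{-1})$, and
observe $Y=0$. The EM map is $\beta\mapsto\beta-W^{-1}H\beta=T\beta$. Thus
unsafeguarded SQUAREM can be unstable at the maximum likelihood estimate of a
Gaussian model for which EM converges with factor $2/3$.

\section{Discussion}

The nonsmoothness of soft thresholding does not obstruct the local convergence of
SQUAREM. What matters is that the norm defining the step length matches the
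curvature of the surrogate, as it does for simplified MIST. This also gives a
remedy for Example 3. Consider a smooth EM or MM algorithm at a minimizer with
positive definite Hessian $H$, and let $W\succeq H$ be the Hessian of the
surrogate. The Jacobian $I-W^{-1}H$ is self-adjoint for the inner product defined
by $W$, with spectrum in $[0,1)$. If $r$ and $v$ are measured in that norm,
Theorem \ref{thm:rate} applies. For EM, $W$ is the complete-data information.

Three questions remain. First, for $m=1$ and $\rho\to1$, the best exponent that
can be guaranteed at degenerate solutions lies between $3.09$ and $3+2\sqrt2$,
and we have not determined it. Second, our theorems do not cover the combination
of a nonconvex penalty, a degenerate solution and $m=0$. Third, our rates concern
the worst starting value. They show that SQUAREM cannot guarantee more than a
constant-factor speed-up, but the gains observed by \citet{ssw} are often well
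above three. For the related cyclic steepest descent method, almost every start
converges superlinearly when there are few distinct eigenvalues \citep{gu26}. A
comparable description of typical SQUAREM orbits in high dimensions would be
valuable.

\appendix
\section{Appendix}

Section \ref{app:lemmas} gives three lemmas, and the remaining sections prove the
theorems in the order stated. We use the theorem of \citet{moreau} that the
proximal maps are exactly the nonexpansive gradients of convex functions. In
particular, $sQ$ is proximal if $Q$ is proximal and $0\le s\le1$. We also use the
standard fact that proximal maps are firmly nonexpansive:
$\ip{Pz-Pz'}{(z-Pz)-(z'-Pz')}\ge0$. For a continuous homogeneous map $\Psi$,
write $\|\Psi\|=\max_{\|x\|=1}\|\Psi x\|$.

\subsection{Preliminary results}\label{app:lemmas}

\begin{lem}\label{lem:cs}
Let $P$ be a homogeneous proximal map, and let $a_i=Pz_i$ and $b_i=z_i-a_i$ for
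$i=0,1$. Then $\ip{a_i}{b_i}=e_i^2$ for some $e_i\ge0$, and
$\ip{a_i}{b_j}\le e_ie_j$.
\end{lem}

\begin{proof}
Write $P=\prox_\phi$. Since $P0=0$, we may take $\phi(0)=0=\min\phi$. Homogeneity
gives $sb_i\in\partial\phi(sa_i)$ for $s\ge0$. The convex function
$s\mapsto\phi(sa_i)$ therefore has subgradient $s\ip{a_i}{b_i}$ at $s$, and
integration gives $0\le\phi(sa_i)=s^2\ip{a_i}{b_i}/2$. The inequality
$\phi(sa_i)\ge\phi(a_j)+\ip{sa_i-a_j}{b_j}$ now reads
$2s\ip{a_i}{b_j}\le s^2e_i^2+e_j^2$. Divide by $2s$ and take the infimum over
$s>0$.
\end{proof}

\begin{lem}\label{lem:transfer}
Assume (T1), and suppose $T^2x-2Tx+x\ne0$ for all $x\ne0$. Then an admissible
cycle for $M$ sends $\beta^*+x$ to $\beta^*+x^++o(\|x\|)$, uniformly in the step
length. Here $x^+=O(\|x\|)$ is the result of an admissible cycle for $T$ started
at $x$. If $\Psi$ is the cycle map of $T$ with a standard step length, then
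$\cR=\lim_n\|\Psi^n\|^{1/n}$, and the geometric bound stated after
\eqref{factor} holds.
\end{lem}

\begin{proof}
Continuous homogeneous maps are uniformly continuous on bounded sets, so
expansions of the form (T1) can be composed. Hence the vectors $r,v$ for $M$ at
$\beta^*+x$ differ by $o(\|x\|)$ from those for $T$ at $x$. For $T$, compactness
bounds $\|v\|/\|x\|$ away from zero. The two values of $\hat\alpha$ are thus
bounded and differ by $o(1)$, which proves the first assertion. With a standard
step length, $\Psi$ is continuous and homogeneous, and
$\Phi^n(\beta^*+x)=\beta^*+\Psi^nx+o(\|x\|)$ for each $n$. The limit exists
because $\|\Psi^n\|$ is submultiplicative. If $\cR<q<1$, choose $n$ with
$\|\Psi^n\|<q^n$. Near $\beta^*$, the map $\Phi^n$ then multiplies the distance
to $\beta^*$ by at most $q^n$, and each single cycle multiplies it by at most a
constant.
\end{proof}

\begin{lem}\label{lem:faces}
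Let $\Real^p=V_1\oplus\dots\oplus V_d$, write $x^{(i)}$ for the component of $x$
in $V_i$, and put $V_S=\bigoplus_{i\in S}V_i$. Let $\Psi$ be continuous and
homogeneous, with $\Psi(V_S)\subseteq V_S$ and $\Psi(V_i)=\{0\}$. Suppose that
each $S$ with $|S|\ge2$ contains distinct $i,j$ such that, for some
$\theta\in(0,1)$, the function $L(x)=\|x^{(i)}\|^\theta\|x^{(j)}\|^{1-\theta}$
satisfies $L(\Psi x)\le RL(x)$ on $V_S$, where $R\ge0$. Then
$\lim_n\|\Psi^n\|^{1/n}\le R$.
\end{lem}

\begin{proof}
We prove the bound on each $V_S$ by induction on $|S|$; the case $|S|=1$ is
immediate. Fix $q>R$. The zero set of $L$ in $V_S$ is
$V_{S\setminus\{i\}}\cup V_{S\setminus\{j\}}$. By induction, there is $n$ such
that $\|\Psi^nx\|<q^n$ for all unit vectors in this set. The unit vectors of
$V_S$ with $\|\Psi^nx\|\ge q^n$ thus form a compact set on which $L>0$. Hence,
for some $C$,
\[
\|\Psi^nx\|\le q^n\|x\|+CL(x),\qquad x\in V_S.
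\]
Iteration gives $\|\Psi^{kn}x\|\le q^{kn}\|x\|+Ckq^{(k-1)n}L(x)$. Let
$k\to\infty$ and then $q\downarrow R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:key}}\label{app:key}

Since $T=P(\rho Q)$, we may take $\rho=1$ when proving (i) and (iii). We show
that, with no restriction relating $\alpha$ to $r$ and $v$,
\begin{align}
\|y\|^2&\le\|x\|^2+\alpha^4\|v\|^2-\tfrac32\alpha^2\|r\|^2,
&&\alpha\ge11/8,\label{long}\\
\|y\|^2&\le\|x\|^2-\tfrac18\alpha^2\|r\|^2,
&&0\le\alpha\le11/8.\label{short}
\end{align}
Let $x_i=T^ix$. For $i=0,1$, put
\[
w_i=Qx_i,\qquad h_i=x_i-w_i,\qquad k_i=w_i-x_{i+1},\qquad
d_i=h_i+k_i=x_i-x_{i+1}.
\]
Then $r=-d_0$ and $v=d_0-d_1$.

\emph{Long steps.} Let $\alpha\ge11/8$. For a pair $a=(a_0,a_1)$ of vectors or
scalars, write $\dot a=\alpha(a_0-a_1)$, and define the bilinear form
\[
\Gamma(a,b)=8\ip{a_0}{b_0}-4\ip{a_0}{\dot b}-11\ip{\dot a}{b_0}
+8\ip{\dot a}{\dot b}.
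\]
For $X=(x_0,x_1)$ and $d=(d_0,d_1)$ we have $\dot X=\alpha d_0$ and
$\dot d=\alpha v$. Expanding $\|x-2\alpha d_0+\alpha^2v\|^2$ gives
\[
\|y\|^2-\|x\|^2=-\tfrac{\alpha}{2}\Gamma(X,d)+\alpha^4\|v\|^2
-\tfrac32\alpha^2\|r\|^2.
\]
It remains to show that $\Gamma(X,d)\ge0$. With $a_\pm=(a_0\pm\dot a)/2$,
\[
\Gamma(a,b)=\ip{a_+}{b_+-7b_-}+\ip{a_-}{7b_++31b_-}.
\]
Thus $|a|^2:=\Gamma(a,a)=\|a_+\|^2+31\|a_-\|^2\ge0$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{sector}
|\Gamma(a,b)|\le|a|\left\{\|b_+-7b_-\|^2+\tfrac1{31}\|7b_++31b_-\|^2\right\}^{1/2}
=\sqrt{\tfrac{80}{31}}\,|a|\,|b|\le2|a|\,|b|.
\end{equation}
Put $X'=(x_1,x_2)$. Since $X=w+h=X'+k+h$ and $d=h+k$,
\[
\Gamma(X,d)=\Gamma(w,h)+\Gamma(X',k)+\left\{|h|^2+|k|^2+\Gamma(h,k)\right\}.
\]
The term in braces is nonnegative by \eqref{sector}. In $\Gamma(a,b)$, the
coefficients of $\ip{a_0}{b_1}$ and $\ip{a_1}{b_0}$ are $4\alpha-8\alpha^2$ and
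$11\alpha-8\alpha^2$, and both are nonpositive. For $a,b,e$ as in Lemma
\ref{lem:cs}, it follows that $\Gamma(a,b)\ge\Gamma(e,e)\ge0$. Applying this to
$Q$ and to $P$ gives $\Gamma(w,h)\ge0$ and $\Gamma(X',k)\ge0$. This proves
\eqref{long}.

\emph{Short steps.} Form $h$, $k$ and $d=h+k$ as above at two arbitrary points
$z,z'$, and let $\Delta$ denote differences between the two. Firm
nonexpansiveness of $P$ and $Q$ gives the familiar bound
\[
\ip{\Delta z}{\Delta d}\ge\|\Delta h\|^2+\|\Delta k\|^2+\ip{\Delta h}{\Delta k}
\ge\tfrac34\|\Delta d\|^2.
\]
Applied to the pairs $(x_0,0)$, $(x_1,0)$ and $(x_0,x_1)$, it yields
\begin{equation}\label{coco}
\ip{x}{d_0}\ge\tfrac34\|d_0\|^2,\qquad
\ip{x}{d_1}\ge\tfrac34\|d_1\|^2+\ip{d_0}{d_1},\qquad
\ip{d_0}{v}\ge\tfrac34\|v\|^2.
\end{equation}
The last inequality is equivalent to $-2\ip{d_0}{d_1}\le\|d_0\|^2-3\|d_1\|^2$.
Let $\eta=\alpha-1\in[-1,3/8]$. Since $y=x-(1-\eta^2)d_0-\alpha^2d_1$,
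\begin{align*}
\|y\|^2-\|x\|^2
&\le-(1-\eta^2)(\tfrac12+\eta^2)\|d_0\|^2+\alpha^2(\alpha^2-\tfrac32)\|d_1\|^2
-2\alpha^2\eta^2\ip{d_0}{d_1}\\
&\le-\tfrac\alpha2(1-\eta-4\eta^3)\|d_0\|^2-2\alpha^2(\eta-\tfrac12)^2\|d_1\|^2.
\end{align*}
Here $1-\eta-4\eta^3\ge53/128\ge\alpha/4$, which proves \eqref{short}.

Part (i) follows from \eqref{long} and \eqref{short}. The last inequality in
\eqref{coco} gives $\|v\|\le\frac43\|r\|$. If $v=0$, letting $\alpha\to\infty$ in
\eqref{long} gives $r=0$. This proves (iii).

\emph{Part (ii).} Put $\epsilon=u/\alpha\le1-\rho$. The map
$\tilde T=T/(1-\epsilon)$ is again a composition of two homogeneous proximal
maps. Form $\tilde r,\tilde v,\tilde y$ from $\tilde T$ at $x$ with step length
$\tilde\alpha=(\alpha-u)/(1-u)\ge0$. With $z=\alpha r+ux$, substitution gives
\[
(1-u)^2\tilde y=y,\qquad(1-u)\tilde\alpha\tilde r=z,\qquad
(1-u)^2\tilde\alpha^2\tilde v=\alpha^2v+2uz-u^2x.
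\]
If $\tilde\alpha\le11/8$, then \eqref{short} gives $\|y\|\le(1-u)^2\|x\|$.
Otherwise $\alpha>1$, so $\alpha^2\|v\|\le\alpha\|r\|\le\|z\|+u\|x\|$. By
\eqref{long} and $u\le1/25$,
\[
\|y\|^2\le(1-u)^4\|x\|^2+\big(1.08\|z\|+1.04u\|x\|\big)^2-1.38\|z\|^2
\le\{(1-u)^4+7u^2\}\|x\|^2,
\]
where the second inequality follows by maximizing over $\|z\|$. Since
$8(1-u)^2\ge7$, the last factor is at most
$\{(1-u)^2+4u^2\}^2=(1-2u+5u^2)^2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:local}}

In either case of (T2), $T$ maps $\Real^p$ into $K$. We first check the
hypothesis of Lemma \ref{lem:transfer}. In case (a) it follows from Theorem
\ref{thm:key}(iii). In case (b), $v=0$ implies that $x=2Tx-T^2x$ lies in the span
of $K$. There $\|v\|\ge(1-\rho)\|r\|\ge(1-\rho)^2\|x\|$, so $x=0$.

For (i), the lemma gives the bound on the first cycle, and the result of any
cycle started near $\beta^*$ lies in $\beta^*+K$. If $x\in K$, then $Tx$ and
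$T^2x$ are the iterates of $\rho PQ$, so Theorem \ref{thm:key} applies.
Admissible step lengths are at least $3/4$, and therefore
\[
\|T^my\|^2\le\|y\|^2\le\|x\|^2-\tfrac{9}{128}\|Tx-x\|^2.
\]
On the unit sphere of $K$, $\|Tx-x\|$ is bounded away from zero. Lemma
\ref{lem:transfer} now gives (i).

For (ii), let $\epsilon=1-\rho$, $0\ne x\in K$, $\alpha=\max(1,\hat\alpha)$ and
$\eta=\alpha-1$. Put $x^+=T^my$ and $r^+=Tx^+-x^+$, and keep the notation of
Section \ref{app:key}. We show that a short step forces the residual to fall. If
$\eta>0$, then $\alpha\|v\|=\|d_0\|\le\|v\|+\|d_1\|$, so in all cases
$\eta\|v\|\le\|d_1\|$. Since $y-x_2=-2\eta d_1+\eta^2v$ and $T$ is nonexpansive
on the span of $K$,
\[
\|r^+\|\le\|Ty-y\|\le\|Tx_2-x_2\|+2\|y-x_2\|\le(1+6\eta)\|d_1\|.
\]
By \eqref{coco}, $\|v\|\ge\|r\|/\alpha$ and $\alpha^{-2}\ge1-2\eta$, we have
$\|d_1\|^2\le\|r\|^2-\frac12\|v\|^2\le\frac12(1+2\eta)\|r\|^2$. Hence
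\[
\log(\|r^+\|/\|r\|)\le\psi(\alpha):=\min\{7\eta-\tfrac12\log2,\ \log(6\alpha)\}.
\]

Let $\theta=2\epsilon/7$ and $L(x)=\|x\|^{1-\theta}\|Tx-x\|^\theta$. On $K$, the
ratio $L(x)/\|x\|$ lies between two positive constants. Theorem
\ref{thm:key}(ii) gives
\begin{equation}\label{lyap}
\log\{L(x^+)/L(x)\}\le-(1-\theta)(m\epsilon+2u-5u^2)+\theta\psi(\alpha).
\end{equation}
If $\alpha\le150$ and $\epsilon$ is small, then $u=\alpha\epsilon$, and the right
side is at most $-(m+2+\frac17\log2)\epsilon+O(\epsilon^2)$. Now let
$\alpha>150$. From $\|v\|\ge\epsilon\|r\|$ we get $\alpha\epsilon\le1$, so
$(1-\theta)(2u-5u^2)\ge u\ge\alpha\epsilon/25$. Also
$\alpha/25-\frac27\log(6\alpha)\ge3$. The right side of \eqref{lyap} is then at
most $-(m+3)\epsilon+O(\epsilon^2)$. The implied constants depend only on $m$,
and $\frac17\log2>0.099$. Thus $L(x^+)\le\rho^{m+2.09}L(x)$ for small
$\epsilon$. Since $\Psi$ maps $\Real^p$ into $K$, Lemma \ref{lem:transfer}
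completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Lemma \ref{lem:transfer} applies because $I-T$ is invertible. For $T$ we have
$\hat\alpha=\|r\|/\|(I-T)r\|\ge1$, so the two standard step lengths agree. The
cycle map $\Psi$ multiplies the component with eigenvalue $\tau$ by
$\tau^m\{1-\alpha(1-\tau)\}^2$. In particular, it vanishes on each eigenspace.

Consider a sum of eigenspaces whose largest and smallest eigenvalues are
$\tau>\sigma$. On it, $1/(1-\sigma)\le\alpha\le1/(1-\tau)$. The two extreme
components are multiplied by $f_1(\alpha)^2$ and $f_2(\alpha)^2$, where
\[
f_1(\alpha)=\tau^{m/2}\{1-\alpha(1-\tau)\}\ge0,\qquad
f_2(\alpha)=\sigma^{m/2}\{\alpha(1-\sigma)-1\}\ge0.
\]
If $\sigma=0$ and $m\ge1$, then $f_2=0$ and the condition of Lemma
\ref{lem:faces} is trivial. Otherwise $f_1$ and $f_2$ are affine functions with
slopes of opposite signs. They meet at a point $\alpha^*$, where both equal
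$R_m(\tau,\sigma)^{1/2}$. Choose $\theta\in(0,1)$ so that
$\theta f_1+(1-\theta)f_2$ is constant. Then
\[
f_1^\theta f_2^{1-\theta}\le\theta f_1+(1-\theta)f_2=R_m(\tau,\sigma)^{1/2}
=\frac{\tau-\sigma}{(1-\tau)\sigma^{-m/2}+(1-\sigma)\tau^{-m/2}}.
\]
The last expression increases with $\tau$. Lemma \ref{lem:faces} therefore gives
$\cR\le\max_{\sigma\in\Lambda}R_m(\rho,\sigma)$.

For the lower bound, let the step length be any continuous function of $x/\|x\|$;
the standard rule for $T$ is one such function. The cycle map of $T$ is again
continuous and homogeneous, and it determines \eqref{factor} as in Lemma
\ref{lem:transfer}. Take $\tau=\rho$ and $\sigma\in\Lambda$ with
$R_m(\rho,\sigma)>0$, and consider the arc of unit vectors joining corresponding
eigenvectors. If the step length equals $\alpha^*$ at some $x$ on this arc, then
$\Psi x=R_m(\rho,\sigma)x$. If not, it is below $\alpha^*$ on the whole arc or
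above $\alpha^*$ on the whole arc. In the first case, $\Psi$ multiplies the
eigenvector for $\rho$ by $f_1(\alpha)^2>R_m(\rho,\sigma)$. In the second, it
multiplies the eigenvector for $\sigma$ by $f_2(\alpha)^2>R_m(\rho,\sigma)$. This
proves (i) and (iii).

For (ii), $R_0(\rho,\sigma)^{1/2}=(\rho-\sigma)/(2-\rho-\sigma)$ is strictly
decreasing in $\sigma$. Also
\[
R_1(\rho,\sigma)^{1/2}=\frac{\sqrt\rho\,\kappa}{1-\rho+\kappa},\qquad
\kappa=\sqrt\sigma(\sqrt\rho-\sqrt\sigma)\le\rho/4.
\]
This is strictly increasing in $\kappa$, and $\kappa=\rho/4$ exactly when
$\sigma=\rho/4$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:convex}}

Both $\prox_{t\phi}$ and $I-t\nabla g$ are nonexpansive gradients of convex
functions. If $F$ is either map, the same is true of the difference quotients
$x\mapsto\{F(z+sx)-F(z)\}/s$. By equicontinuity, these converge locally uniformly
as $s\downarrow0$. The limit is therefore a homogeneous, nonexpansive gradient of
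a convex function. This gives (T1) with $T=PQ$, where $P$ and $Q$ are homogeneous
proximal maps.

For (i), Lemma 2.3 of \citet{bt09} gives
\[
2t\,[\xi\{M(\beta)\}-\xi(\beta^*)]\le\|\beta-\beta^*\|^2-\|M(\beta)-\beta^*\|^2.
\]
With the growth condition, this implies $(1+2t\delta)\|Tx\|^2\le\|x\|^2$. So $T$
has no nonzero fixed point, and (T2a) holds with $\rho=1$. If $g$ is strongly
convex near $\beta^*$ with modulus $\ell$, then $Q$ is $(1-t\ell)$-Lipschitz, so
$Q/(1-t\ell)$ is also proximal.

In (ii), both factors of $M$ are piecewise affine
\citep[Proposition 12.30]{rw}. Hence $M(\beta^*+x)=\beta^*+PQx$ exactly on some
ball about $\beta^*$. By Theorem \ref{thm:key}, all points computed in a cycle
started in this ball remain in it, and
\[
\|\beta^{(n+1)}-\beta^*\|^2\le\|\beta^{(n)}-\beta^*\|^2
-\tfrac9{128}\|M(\beta^{(n)})-\beta^{(n)}\|^2.
\]
Thus the sequence has a limit point $\bar\beta$ that is a fixed point of $M$, and
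hence a minimizer. The same argument applies on a ball about $\bar\beta$. So
$\|\beta^{(n)}-\bar\beta\|$ is eventually nonincreasing, and it tends to zero.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:concave}}

For $j\in\cD$, let $s_j=-\sign\nabla_jg(\beta^*)$. Define
\[
K=\{x:\ x_\cI=0,\ s_jx_j\ge0\text{ for }j\in\cD\},
\]
with span $E=\{x:x_\cI=0\}$, and let $\Pi_K$ and $\Pi_E$ be the projections onto
these sets. Near $\beta^*$, the thresholding in \eqref{mist} is affine in its two
arguments for $j\in\cA$. It returns zero for $j\in\cI$, and it returns zero or a
value of sign $s_j$ for $j\in\cD$. Hence $M(\beta)-\beta^*\in K$. Expanding
$\nabla g$ and $p_j'$ gives (T1) with
\[
T=\Pi_KG,\qquad Gx=c\,\Pi_E\{x-tHx+t\,n(x)\}.
\]
For $j\in\cA$, $n_j(x)=\nu_j^\pm x_j$, where $\nu_j^\pm\in[0,\nu_j]$ is the
one-sided derivative of $-p_j'$ selected by the sign of $x_j$. For $j\in\cD$,
$n_j(x)=\nu_js_j|x_j|$, and for $j\in\cI$ we set $n_j=0$.

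On $E$, the map $G$ is continuous and piecewise linear. Its pieces are symmetric
matrices between $-J$ and $J$, so $G$ and $T$ are $\rho$-Lipschitz on $E$. Let
$G_0$ be obtained by replacing $s_j|x_j|$ with $x_j$. Then $G_0=G$ on $K$.
Moreover, $G_0$ is a gradient map on $E$, because $n_j$ depends only on $x_j$,
and its pieces lie between $0$ and $J$. Hence $Q=\rho^{-1}G_0\Pi_E$ is a
homogeneous proximal map, and $T=\rho\Pi_KQ$ on $K$. This proves (i).

At a nondegenerate point, in the coordinates $(\cA,\cI)$,
\[
T=\begin{pmatrix}J&B\\0&0\end{pmatrix},\qquad B=-c\,tH_{\cA\cI}.
\]
This matrix has spectral radius $\rho$, and Lemma \ref{lem:transfer} applies. If
$m\ge1$, then $\Psi$ maps $\Real^p$ into $E$, on which $T=J$. So (ii) follows
from Theorem \ref{thm:rate}.

For (iii), we may suppose that $\cI$ is nonempty, since otherwise Theorem
\ref{thm:rate} applies. Put
\[
\epsilon=1-\rho_1\le0.1,\qquad q=\frac{1-\epsilon}{1+\epsilon}
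=\frac{\rho_1}{2-\rho_1},\qquad A=I-T,\qquad A_1=I-J.
\]
The spectrum of $A_1$ lies in $[\epsilon,1)$, so $A$ is diagonalizable. We apply
Lemma \ref{lem:faces} to its eigenspaces with $R=q^2$. Sums that omit the
eigenvalue $1$ lie in $E$ and are covered by Section \ref{app:rate}. Consider a
sum $V_S$ that includes the eigenvalue $1$ and has least eigenvalue
$a\in[\epsilon,1)$.

We first bound the step length. Since $\|tH-I/2\|\le1/2$, we have $\|B\|\le1/2$.
A block triangular matrix with two identity diagonal blocks and an off-diagonal
block of norm at most $1/2$ has norm at most $(1+\sqrt{17})/4<1.281$. As $A$ is
such a matrix times $\diag(A_1,I)$, we get $\|A\|<1.281$. Let $\Pi$ be the
spectral projection of $A_1$ for the eigenvalues that are at least $a$. For
$z=(z_1,z_2)\in V_S$, the first block of $A^{-1}z-z$ lies in the range of $\Pi$.
Therefore
\[
A^{-1}z=\big(A_1^{-1}\Pi(z_1+Bz_2)+(I-\Pi)z_1,\ z_2\big),
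\]
and $\|A^{-1}z\|\le a^{-1}\|(z_1+\Pi Bz_2,z_2)\|\le1.3\|z\|/a$. Both standard
step lengths thus lie in $[0.78,\,1.3/a]$ on $V_S$.

Take $\theta=1/(1+\epsilon)$ and use the components with eigenvalues $a$ and $1$.
We must show that $F=|1-\alpha a|^\theta|1-\alpha|^{1-\theta}\le q$. For
$1\le\alpha\le1/a$,
\[
F\le\theta(1-\alpha\epsilon)+(1-\theta)(\alpha-1)=q.
\]
For the other values of $\alpha$, note that
$(1+\epsilon)\log q\ge-2\epsilon/(1-\epsilon)\ge-2.23\epsilon$, whereas
\[
(1+\epsilon)\log F\le
\begin{cases}
-0.78\epsilon+\epsilon\log0.22\le-2.29\epsilon,&0.78\le\alpha\le1,\\
\log0.3+\epsilon\log(1.3/\epsilon)\le-0.9,&1/a\le\alpha\le1.3/a.
\end{cases}
\]
Hence $\cR\le q^2$. The lower bound in Section \ref{app:rate} does not use
orthogonality of the eigenvectors. Applied to the eigenvalues $\rho$ and $0$ of
$T$, it gives $\cR\ge R_0(\rho,0)=\{\rho/(2-\rho)\}^2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:global}}

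In both settings $M$ is continuous, and $M(\beta)$ minimizes a majorizer of $\xi$
that is tight at $\beta$ and strongly convex with modulus $1/t$. Hence
$\xi\{M(\beta)\}\le\xi(\beta)-\|M(\beta)-\beta\|^2/(2t)$. Whether or not the
candidate is accepted,
\[
\xi(\beta^{(n+1)})\le\xi(\beta^{(n)})
-\frac1{2t}\|M(\beta^{(n)})-\beta^{(n)}\|^2+(n+1)^{-2}.
\]
Summing and using coercivity shows that the iterates are bounded and that
$M(\beta^{(n)})-\beta^{(n)}\to0$. So every limit point is a fixed point.

Suppose (T1) and (T2) hold at a limit point $\beta^*$. The standard step length
and $\alpha=1$ are both admissible. Once an iterate is close enough to $\beta^*$,
Theorem \ref{thm:local}(i) shows that all later iterates and candidates are
within $O(q^n)$ of $\beta^*$; it also shows that $\cR\le q<1$. Since $\xi$ is
locally Lipschitz, $\xi(\beta^+)-\xi\{M(\beta^{(n)})\}=O(q^n)$. Thus
\eqref{guard} holds for all large $n$. From then on the sequence is an orbit of
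$\Phi$, and Lemma \ref{lem:transfer} gives the stated rate. \hfill$\Box$

\end{document}
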